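# On Approximation of Lipschitz Operators by Two Layer Neural Networks with Quasi-Polynomial Guarantees for All Log-Concave Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Two layer networks can approximate continuous operators between function spaces from finitely many samples, and Guss and Salakhutdinov (2019) bounded the number $M$ of samples required. The hidden layer is far more costly: a uniform guarantee for Lipschitz operators can require exponentially many units in $M$. Smaller networks are known to suffice on average for inputs with independent coordinates or a strongly log-concave law. These assumptions exclude the uniform distribution on a general convex family of functions.

We show that log-concavity alone suffices. For every log-concave input with pointwise variance at most one, every 1-Lipschitz operator is approximated within $O(\epsilon)$ in the supremum norm, outside a set of probability $\delta$, using $\exp\big(C\epsilon^{-6}\log^{17}(M/\epsilon\delta)\big)$ hidden units. This follows from a Jackson theorem: under any isotropic log-concave measure on $\mathbb R^n$, Lipschitz functions are close in probability to polynomials of degree polylogarithmic in $n$. Neither the exceptional set nor the growth of the degree with $n$ can be removed.

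## 1 Introduction

Let $D:E\to C(K')$ be a Lipschitz operator on a family $E\subset C(K)$. A finite network approximates $D$ by sampling its input at $M$ points, applying $T_2\circ g\circ T_1$, and interpolating the result. Here $T_1:\mathbb R^M\to\mathbb R^N$ and $T_2:\mathbb R^N\to\mathbb R^M$ are affine and $g$ acts coordinatewise. *For which inputs can the number $N$ of hidden units be far smaller than exponential in $M$?*

The universality theorems of Chen and Chen (1995) and Guss and Salakhutdinov (2019) show that some finite $N$ suffices. The latter paper also bounds $M$ by a covering number of $K$, and asks which domains and function spaces allow a sub-exponential bound. The same question is more pressing for $N$. If accuracy is required on every input, the hidden layer adds a second exponential to the first (Lanthaler and Stuart, 2023).

It is therefore natural to give up a small fraction of the inputs. For Gaussian or product distributions, one can then expand in explicit orthogonal polynomials. But convex constraints such as a Lipschitz bound, monotonicity or bounded variation couple the samples. No such basis is available, and the density may have no curvature at all.

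**Our Contributions.** We prove that $N$ can be quasi-polynomial in $M$ for *every* log-concave input distribution. The guarantee is uniform over the output domain and over all inputs outside a set of probability $\delta$, and $\log N$ is polynomial in $\log(1/\delta)$. For Lipschitz functions of $d$ variables, this reduces $\log N$ from exponential to polynomial in $d$. The underlying result is a low degree approximation theorem for arbitrary log-concave measures. We also prove lower bounds explaining the form of both statements.

## 2 Preliminaries

Throughout, $K,K'$ are compact metric spaces and $C(K)$ carries the supremum norm. The letters $c,C$ denote positive absolute constants, which may change between occurrences. We write $|\cdot|$ for the Euclidean or Hilbert–Schmidt norm and $\|\cdot\|$ for the operator norm. The activation $g$ is either the ReLU or a function that is $C^\infty$ and not a polynomial on some open interval.

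**Definition 1 (Log-Concave Inputs).** A random vector is *log-concave* if it has a density $e^{-V}$ on an affine subspace, with $V$ convex and possibly infinite. It is *isotropic* if it has mean zero and covariance $I$. A density $e^{-V}$ on $\mathbb R^n$ is *$t$-strongly log-concave* if $V-t|x|^2/2$ is convex. A random element of $C(K)$ is log-concave if every finite vector of its values is.

Examples include Gaussian processes, the uniform distribution on any finite dimensional compact convex family of functions, and any log-concave law conditioned on a convex set.

**Definition 2 (Sample Factorizations).** Adapting Guss and Salakhutdinov (2019), a *sample factorization of order $M$ and error $\epsilon$* for $E\subset C(K)$ consists of a sampling map $\Delta\phi=(\phi(x_i))_{i\le M}$ and a linear contraction $\Delta^*:\ell_\infty^M\to C(K)$ such that $\|\phi-\Delta^*\Delta\phi\|_\infty\le\epsilon$ on $E$.

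Let $\gamma_s=N(0,sI)$ and $\gamma=\gamma_1$. The vectors $\xi,\xi'$ are standard Gaussian and independent of each other and of the input. Put $\mathsf P_sh(x)=\mathbb E\,h(x+\sqrt s\,\xi)$, and let $\mathcal P_k$ be the polynomials of degree at most $k$. The Poincaré constant of $\nu$ is the least $C_P$ such that $\operatorname{Var}_\nu f\le C_P\int|\nabla f|^2d\nu$ for all smooth $f$. We use four known facts.

**(F1)** If $\nu$ is $t$-strongly log-concave, then $C_P\le1/t$, and $\int e^{\lambda(F-\int F\,d\nu)}d\nu\le e^{\lambda^2/2t}$ for 1-Lipschitz $F$ and real $\lambda$ (see Bakry et al., 2014). Moreover, $\nu*\gamma_s$ is $t/(1+ts)$-strongly log-concave.

**(F2)** An isotropic log-concave measure on $\mathbb R^n$ has $C_P\le C\log(2n)$ (Klartag, 2023).

**(F3)** If $X\in\mathbb R^n$ is isotropic and log-concave, and $0<r\le c/\log(2n)$, then
$$\mathbb P\big(\|\operatorname{Cov}(X\mid \xi+rX)\|>2\big)\le e^{-c/r^2}.$$
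This is the covariance bound for stochastic localization at time $r^2$ (Klartag and Lehec, 2022, 2025).

**(F4)** For functions with values in a Euclidean space, Hermite expansion gives
$$|\nabla^j\mathsf P_sh(x)|^2\le j!\,s^{-j}\,\mathbb E|h(x+\sqrt s\,\xi)|^2 .$$
If $H_{\le m}$ is the Hermite truncation of $H$ at degree $m\ge2j$, it also gives
$$\|H-H_{\le m}\|_{L^2(\gamma)}\le(m/2)^{-j/2}\|\nabla^jH\|_{L^2(\gamma)} .$$

## 3 Main Results

Let $\epsilon,\delta\in(0,1/2]$.

**Theorem 3.** *Let $D:E\to C(K')$ be 1-Lipschitz. Suppose that $E$ and $D[E]$ have sample factorizations $(\Delta_1,\Delta_1^*)$ and $(\Delta_2,\Delta_2^*)$ of order $M$ and error $\epsilon$. Let $X$ be a log-concave random element of $E$ with $\operatorname{Var}X(x)\le1$ for all $x\in K$. Then there is a two layer network with*
$$N\le\exp\Big(C\epsilon^{-6}\log^{17}\frac M{\epsilon\delta}\Big)$$
*hidden units such that*
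$$\mathbb P\Big(\big\|(\Delta_2^*\circ T_2\circ g\circ T_1\circ\Delta_1)[X]-D[X]\big\|_\infty>5\epsilon\Big)\le\delta .$$
*The first layer $T_1$ can be chosen independently of $D$.*

No smoothness of $D$ is assumed beyond the Lipschitz condition, and no decay of the covariance spectrum is needed.

**Corollary 4.** *Suppose that $K,K'\subset\mathbb R^d$ have diameter at most one, and that $E$ and $D[E]$ consist of 1-Lipschitz functions. Then Theorem 3 holds with $M\le(3/\epsilon)^d$ and*
$$\log N\le C\epsilon^{-6}\big(d\log(1/\epsilon)+\log(1/\delta)\big)^{17}.$$

### 3.1 Polynomial Approximation for Log-Concave Measures

Theorem 3 rests on the following finite dimensional result. It allows inputs of length $\sqrt n$ and functions that depend on all $n$ directions.

**Theorem 5.** *Let $X\in\mathbb R^n$ be log-concave with $\operatorname{Cov}X\preceq I$, and let $F:\mathbb R^n\to\mathbb R$ be 1-Lipschitz in the Euclidean norm. There is a polynomial $p$ such that*
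$$\deg p\le C\epsilon^{-6}\log^{16}\frac n{\epsilon\delta},\qquad\mathbb P\big(|F(X)-p(X)|>\epsilon\big)\le\delta .$$

For smoothed functions, the cost of accuracy is also polylogarithmic.

**Theorem 6.** *Let $X$ be as in Theorem 5, let $h:\mathbb R^n\to[-1,1]$ be measurable, and let $0<s\le1/2$. There is a polynomial $p$ such that*
$$\deg p\le Cs^{-3}\log^{13}\frac n{s\delta},\qquad\mathbb P\big(|\mathsf P_sh(X)-p(X)|>\delta\big)\le\delta .$$

We do not claim that these exponents are optimal. The next proposition shows that $\log N$ must grow polynomially in $1/\epsilon$ and $\log(1/\delta)$, and that the degree must grow polynomially in $\log n$.

**Proposition 7 (Lower Bounds).**

*(a) Let $X$ be uniform on $[-1,1]^M$, and suppose $C\le m\le M$ and $0\le4\delta\le(1-\epsilon)^m$. There is a function, 1-Lipschitz for $\|\cdot\|_\infty$, such that every two layer ReLU network approximating it within $\epsilon$ with probability $1-\delta$ has $N\ge2^{m/2}$. If instead $X$ is uniform on $\{-1,1\}^M$, this holds with $m=M$ and $\delta=1/4$.*

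*(b) Let $X$ have $n\ge C$ independent standard exponential coordinates. If a polynomial $p$ satisfies $\mathbb P(|\max_iX_i-p(X)|>1/20)\le1/20$, then $\deg p\ge c\log n/\log\log n$.*

In part (a), for $\delta\le 1/8$, one can take $m$ of order $\min\{M,\epsilon^{-1}\log(1/\delta)\}$. Exponential width thus returns if we either set $\delta=0$ or drop log-concavity.

## 4 Related Work

Hsu et al. (2021) determined the two layer width needed to approximate Lipschitz functions in mean square on the cube, and arXiv:2612.41251 treats general product laws. Adcock et al. (2024) study polynomial approximation of Lipschitz operators under Gaussian measures. In the other direction, Eldan and Shamir (2016) proved an exponential lower bound for two layer networks. Theorem 5 and Lemma 13 rule out such a bound, at fixed accuracy and confidence, for 1-Lipschitz targets and isotropic log-concave inputs.

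The closest result is the Gaussian rate of polynomial approximation for *strongly* log-concave measures in arXiv:2612.44755. Our Lemma 11 is a smoothed form of that result, and we claim no novelty for it. Its proof uses the log-convexity computation of Klartag and Putterman (2023). Multiplying a general isotropic log-concave density by a Gaussian factor supplies curvature only of order $n^{-1/2}$ before the measure changes substantially. That route leads to degree about $\sqrt n$. The general case also differs qualitatively: already for the one dimensional Laplace law, the mean square error decreases only logarithmically with the degree (see Bizeul and Klartag, 2025).

Conditioning on a Gaussian observation is the stochastic localization method originating with Eldan (2013). Our transport map is a form of the heat flow map of Kim and Milman (2012). Mikulincer and Shenfeld (2024) used localization bounds to control the first derivative of a related transport. Estimates for Taylor coefficients of tilted averages, like Lemma 8, appear in the proof of the Kannan–Lovász–Simonovits conjecture by Bizeul et al. (2026), following Song and Zhang. We do not need that theorem. The new step here is to approximate a transport map and its inverse at two very different precisions and then compose the resulting polynomials.

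## 5 Proofs

The argument has three steps. First, we transport the weak observation $Y=\xi+\eta X$ to an exactly Gaussian vector $Z$, and show that a low degree polynomial in $X$ simulates $Z$ in total variation. Second, we condition on an observation, which makes $X$ strongly log-concave. The target is then close to a polynomial in $X$ whose coefficients depend on $Y$. Third, we expand these coefficients in Hermite polynomials of $Z$ and substitute the simulation.

The coefficients are needed to much higher precision than the simulation attains. This causes no difficulty, because an error in total variation only enlarges the exceptional set.

**Notation: Taylor Coefficients.** For a smooth map $\Phi$ on $\mathbb R^n$, write $\Phi^{[j]}=\nabla^j\Phi/j!$, regarded as a linear map on the Hilbert space $(\mathbb R^n)^{\otimes j}$. By the chain rule, $(\Psi\circ\Phi)^{[j]}$ is the symmetrization of
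$$\sum_{i\ge1}\ \sum_{j_1+\dots+j_i=j}\Psi^{[i]}\circ\big(\Phi^{[j_1]}\otimes\dots\otimes\Phi^{[j_i]}\big),$$
where all $j_l\ge1$. Symmetrization is an orthogonal projection, so
$$\|(\Psi\circ\Phi)^{[j]}\|\le\sum_{i\ge1}\|\Psi^{[i]}\|\sum_{j_1+\dots+j_i=j}\ \prod_{l=1}^i\|\Phi^{[j_l]}\|.\tag{1}$$
The same inequality holds with Hilbert–Schmidt norms on $(\Psi\circ\Phi)^{[j]}$ and $\Psi^{[i]}$, keeping operator norms on the $\Phi^{[j_l]}$. Neither version involves the dimension.

### 5.1 Gaussian Coordinates

In Sections 5.1 and 5.2, $X$ is isotropic and log-concave with law $\mu$, and $\ell$ is an integer larger than an absolute constant. We assume
$$2n\le e^\ell,\qquad|X|\le R:=e^{3\ell},\qquad\eta:=c_0\ell^{-3/2},\tag{2}$$
where $c_0$ is a sufficiently small absolute constant. The law of $X$ given $\xi+rX=y$ is
$$d\mu_{r,y}(x)\propto e^{r\langle y,x\rangle-r^2|x|^2/2}\,d\mu(x).$$
Let $a_r(y)$ and $A_r(y)$ be its mean and covariance. This law is $r^2$-strongly log-concave, so $\|A_r(y)\|\le r^{-2}$.

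**Lemma 8.** *For $r>0$ and $j\ge1$, we have $\|a_r^{[j]}(y)\|\le\|A_r(y)\|^{1/2}$.*

*Proof.* Put $\nu=\mu_{r,y}$ and define symmetric tensors $W_j(x)$ by the Taylor expansion
$$\frac{e^{\langle\theta,x\rangle}}{\int e^{\langle\theta,x'\rangle}d\nu(x')}=\sum_{j\ge0}\langle W_j(x),\theta^{\otimes j}\rangle .$$
Then $W_0=1$ and $\int W_j\,d\nu=0$ for $j\ge1$. Differentiating in $x$ gives, for every symmetric tensor $S$,
$$\partial_i\langle W_j,S\rangle=\langle W_{j-1},S(e_i,\cdot)\rangle .$$
Applying the Poincaré inequality (F1) $j$ times yields $\|\langle W_j,S\rangle\|_{L^2(\nu)}\le r^{-j}|S|$.

Replacing $y$ by $y+v$ tilts $\nu$ by $\theta=rv$. Hence, for a unit vector $u$,
$$\langle u,a_r^{[j]}(y)S\rangle=r^j\operatorname{Cov}_\nu\big(\langle u,x\rangle,\langle W_j,S\rangle\big)\le\|A_r(y)\|^{1/2}|S|.\qquad\blacksquare$$

**Proposition 9 (Gaussian Coordinates).** *There is a smooth diffeomorphism $\Theta$, with bounded derivatives of each positive order, that carries $\gamma$ to the law of $\xi+\eta X$. There is also a function $\omega\ge1$ such that, for every $z$,*
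$$\sum_{j\ge1}\frac{\|\Theta^{[j]}(z)\|}{\omega(z)^j}\le1,\qquad\sum_{j\ge1}\frac{\|(\Theta^{-1})^{[j]}(\Theta(z))\|}{\omega(z)^j}\le1,\tag{3}$$
*and, for every $p\ge1$,*
$$\|\omega\|_{L^p(\gamma)}\le C(1+\eta\sqrt p).\tag{4}$$

*Proof.* Since $\mu$ has compact support, $a_r(y)$ is smooth. It is bounded on $[0,\eta]\times\mathbb R^n$, as is each of its $y$-derivatives. Let $\Theta_r$ be the flow
$$\partial_r\Theta_r=a_r\circ\Theta_r,\qquad\Theta_0=\mathrm{id},$$
and put $\Theta=\Theta_\eta$. For every test function $\varphi$,
$$\frac d{dr}\mathbb E\,\varphi(\xi+rX)=\mathbb E\langle\nabla\varphi,a_r\rangle(\xi+rX).$$
By uniqueness for this continuity equation, $\Theta_r$ carries $\gamma$ to the law of $\xi+rX$.

Fix $z$ and define
$$b(r)=\|A_r(\Theta_r(z))\|^{1/2},\qquad\alpha(z)=\int_0^\eta b(r)\,dr,\qquad\omega(z)=e^{1+\alpha(z)}.$$
For an arbitrary integer $J$, let $w(r)=\sum_{j=1}^J\|\Theta_r^{[j]}(z)\|\omega^{-j}$. As long as $w<1$, the integral form of the flow equation, (1) and Lemma 8 give
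$$w(r)\le U(r):=\omega^{-1}+\int_0^r\frac{b\,w}{1-w}.$$
While $U<1$, we have $U'\le bU/(1-U)$, and so $(\log U-U)'\le b$. Consequently
$$Ue^{-U}\le\omega^{-1}e^{-1/\omega}e^{\alpha}=e^{-1-1/\omega}<e^{-1}.$$
Thus $U$ cannot reach $1$, and $w(\eta)<1$. Letting $J\to\infty$ proves the first inequality in (3). The inverse is the flow of $-a_{\eta-r}$ along the same trajectory, with the same integral $\alpha(z)$. The identical argument proves the second inequality.

For $v\ge1$, the bound $b(r)\le1/r$ gives
$$\alpha(z)\le\sqrt2\,\eta+\log v+\int_0^{\eta/v}\mathbf 1\{\|A_r(\Theta_r(z))\|>2\}\,\frac{dr}r .$$
Under $\gamma$, the vector $\Theta_r(z)$ has the law of $\xi+rX$. Markov's inequality and (F3) therefore imply
$$\gamma\{\omega>e^3v\}\le\int_0^{\eta/v}e^{-c/r^2}\frac{dr}r\le e^{-cv^2/\eta^2}.$$
Integrating this tail bound proves (4). $\blacksquare$

From now on put $Y=\xi+\eta X$ and $Z=\Theta^{-1}(Y)$. The vector $Z$ is standard Gaussian.

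**Lemma 10 (Polynomial Simulation).** *There is a random polynomial map $Q:\mathbb R^n\to\mathbb R^n$ of degree less than $\ell$, independent of $X$, such that*
$$d_{\rm TV}\big((X,Z),(X,Q(X))\big)\le Ce^{-3\ell}.$$

*Proof.* For fixed $\xi$, let $\psi_\xi(x)=\Theta^{-1}(\xi+\eta x)$. Choose the polynomial map $Q_\xi$ of degree less than $\ell$ satisfying
$$\int\nabla^i(\psi_\xi-Q_\xi)\,d\mu=0\qquad(0\le i<\ell).$$
These equations are triangular and determine $Q_\xi$ measurably. A linear map into $\mathbb R^n$ has Hilbert–Schmidt norm at most $\sqrt n$ times its operator norm. So (3) gives
$$|\nabla^\ell\psi_\xi(X)|\le\sqrt n\,\ell!\,\eta^\ell\omega(Z)^\ell .$$
Apply (F2) $\ell$ times, average over $\xi$, and use (2) and (4):
$$\mathbb E|Z-Q_\xi(X)|^2\le(C\ell)^\ell\,n\,(\ell!\,\eta^\ell)^2\,\mathbb E\,\omega(Z)^{2\ell}\le(C\ell^3\eta^2)^\ell\le e^{-20\ell}.$$
The last inequality holds when $c_0$ is small enough.

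Set $\tau=e^{-7\ell}$ and $Q=Q_\xi+\tau\xi'$. Comparing Gaussian laws conditionally on $(X,\xi)$ gives
$$d_{\rm TV}\big((X,Q(X)),(X,Z+\tau\xi')\big)\le\tau^{-1}\mathbb E|Z-Q_\xi(X)|\le e^{-3\ell}.$$

It remains to remove $\tau\xi'$. With respect to $d\mu(x)\,dz$, the pair $(X,Z)$ has density
$$\rho(x,z)=(2\pi)^{-n/2}e^{-|z|^2/2}\,\frac{d\mu_{\eta,\Theta(z)}}{d\mu}(x).$$
Its logarithmic gradient in $z$ is $-z+\eta\,\Theta^{[1]}(z)^{\mathsf T}\big(x-a_\eta(\Theta(z))\big)$, of length at most $|z|+2R\omega(z)$. Hence $\iint|\nabla_z\rho|\,d\mu\,dz\le CR$. Translation of $z$ by $v$ therefore changes $\rho$ by at most $CR|v|$ in $L^1$. Averaging over $v=\tau\xi'$ bounds the remaining distance by $CR\tau\sqrt n\le Ce^{-3\ell}$. $\blacksquare$

### 5.2 Approximation in the Joint Variables

The next lemma is proved in Appendix A.1.

**Lemma 11.** *If $\nu$ is $t$-strongly log-concave and $|h|\le1$, then*
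$$\operatorname{dist}_{L^2(\nu)}(\mathsf P_sh,\mathcal P_k)\le(1+ts)^{-(k+1)/2}.$$

**Proposition 12.** *Let $|h|\le1$ and $e^{-\ell}\le s\le1$. There is a polynomial $\Pi(x,z)$ of degree at most $C\ell^{12}s^{-3}$ such that*
$$\|\mathsf P_sh(X)-\Pi(X,Z)\|_{L^2}\le2e^{-3\ell}.$$

*Proof.* *Step 1: conditional polynomials.* Let $\nu_y$ be the law of $X$ given $Y+\xi'=y$. It is $\eta^2/2$-strongly log-concave, so $\nu_y*\gamma_{s/2}$ is $\eta^2/4$-strongly log-concave. Set
$$k=\lceil96\ell/(\eta^2s)\rceil\le C\ell^4/s .$$
Let $q_y$ be the orthogonal projection of $\mathsf P_{s/2}h$ onto $\mathcal P_k$ in $L^2(\nu_y*\gamma_{s/2})$, and put $p_y=\mathsf P_{s/2}q_y\in\mathcal P_k$. Both depend measurably on $y$. Jensen's inequality and Lemma 11 give
$$\|\mathsf P_sh-p_y\|_{L^2(\nu_y)}\le(1+\eta^2s/8)^{-k/2}\le e^{-3\ell}.\tag{5}$$

*Step 2: size of the coefficients.* The projection $q_y$ has norm at most one. Hence some $x_0$ with $|x_0|\le R$ satisfies $\mathbb E\,q_y(x_0+\sqrt{s/2}\,\xi)^2\le1$. By (F4),
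$$|\nabla^ip_y(x_0)|\le(2k/s)^{k/2}\qquad(0\le i\le k).$$
Taylor's formula then gives $|\nabla^ip_y(0)|\le eR^k(2k/s)^{k/2}$.

Make $\mathcal P_k$ a Euclidean space by setting $|p|_{\mathcal P}^2=\sum_{i\le k}|\nabla^ip(0)|^2$. Since $R$, $k$ and $1/s$ are at most $e^{C\ell}$, a number $B=e^{Ck\ell}$ satisfies
$$|p_y|_{\mathcal P}\le B\ \text{ for all }y,\qquad\sup_{|x|\le R}|p(x)|\le B|p|_{\mathcal P}\ \text{ for all }p\in\mathcal P_k.\tag{6}$$

*Step 3: smoothing the coefficients.* Define $\Psi:\mathbb R^n\to\mathcal P_k$ by $\Psi(y)=\mathbb E\,p_{y+\xi'}$. Average (5) in mean square over $y$, and apply Jensen's inequality in $\xi'$:
$$\|\mathsf P_sh(X)-\Psi(Y)(X)\|_{L^2}\le e^{-3\ell}.\tag{7}$$
By (6) and (F4), we also have $|\Psi^{[i]}|\le B/\sqrt{i!}$ everywhere.

*Step 4: Hermite expansion.* Put $H=\Psi\circ\Theta$, so that $H(Z)=\Psi(Y)$. The Hilbert–Schmidt version of (1), together with (3), gives for $j\ge1$
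$$|H^{[j]}(z)|\le\omega(z)^j\sum_{i\ge1}\frac B{\sqrt{i!}}\le3B\,\omega(z)^j .$$
By (4),
$$\|\nabla^jH\|_{L^2(\gamma)}\le3B\big(Cj(1+\eta\sqrt j)\big)^j .$$
Choose
$$j=\lceil\log(3B^2)+3\ell\rceil,\qquad m=\lceil C_1j^2(1+\eta^2j)\rceil,$$
with $C_1$ a large absolute constant. Then $j\le C\ell^5/s$ and $m\le C\ell^{12}s^{-3}$. By (F4),
$$\|H-H_{\le m}\|_{L^2(\gamma)}\le3Be^{-j}\le e^{-3\ell}/B .$$
The polynomial $\Pi(x,z)=H_{\le m}(z)(x)$ has degree at most $m+k$. Since $Z$ has law $\gamma$ and $|X|\le R$, inequalities (6) and (7) finish the proof. $\blacksquare$

### 5.3 Proof of Main Results

**Proof of Theorem 6.** Take $\ell=\lceil C\log(n/s\delta)\rceil$ with $C$ large. We first reduce to the assumptions (2). If a matrix $L$ satisfies $LL^{\mathsf T}\preceq\kappa I$, then
$$\mathsf P_sh(a+Lx)=\mathsf P_{s/\kappa}\tilde h(x),\qquad\tilde h(x)=\mathbb E\,h\big(a+Lx+\sqrt s\,(I-LL^{\mathsf T}/\kappa)^{1/2}\xi\big),\tag{8}$$
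and $|\tilde h|\le1$. If $L$ is injective, polynomials in $x$ are polynomials of the same degree in $a+Lx$. Using (8) with $\kappa=1$, we may thus assume that $X$ is isotropic, possibly in a smaller dimension. The case of constant $X$ is trivial.

Now condition on $|X|\le e^{2\ell}$. This preserves log-concavity and discards probability at most $ne^{-4\ell}\le e^{-3\ell}$. One dimensional isotropic log-concave laws have uniformly bounded fourth moments. The conditioned vector therefore has mean of length at most one and covariance between $I/2$ and $2I$. Make it isotropic again, using (8) with $\kappa=2$. Now (2) holds, and $s$ has been replaced by $s/2\ge e^{-\ell}$.

For the reduced problem, Proposition 12, Chebyshev's inequality and Lemma 10 give
$$\mathbb P\big(|\mathsf P_sh(X)-\Pi(X,Q(X))|>e^{-\ell}\big)\le4e^{-4\ell}+Ce^{-3\ell}.$$
Since $Q$ is independent of $X$, some fixed realization of $Q$ obeys this bound. The polynomial $p(x)=\Pi(x,Q(x))$ has degree at most $C\ell^{13}s^{-3}$. After adding the discarded probability, both the error and the failure probability are at most $e^{-\ell}\le\delta$. $\blacksquare$

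**Proof of Theorem 5.** Work in the affine hull of the support, and subtract a constant so that $F(\mathbb EX)=0$. Clip $F$ to $[-R_0,R_0]$, where $R_0=\sqrt{4n/\delta}$. This preserves the Lipschitz bound and changes $F(X)$ with probability at most $\delta/4$. Put
$$s=\frac{\epsilon^2}{8\log(8/\delta)},\qquad h(y)=\mathbb E\big[F(X)\mid X+\sqrt s\,\xi=y\big].$$
The conditional law of $X$ is $1/s$-strongly log-concave. Jensen's inequality and (F1) give
$$\mathbb E\,e^{\lambda(F(X)-\mathsf P_sh(X))}\le\mathbb E\,e^{\lambda(F(X)-h(X+\sqrt s\xi))}\le e^{\lambda^2s/2}.$$
Hence $|F(X)-\mathsf P_sh(X)|>\epsilon/2$ with probability at most $2e^{-\epsilon^2/8s}=\delta/4$. Apply Theorem 6 to $h/R_0$, with $\epsilon\delta/(2R_0)$ in place of $\delta$, and multiply the resulting polynomial by $R_0$. $\blacksquare$

The passage from polynomials to networks uses classical constructions. The details are in Appendix A.2.

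**Lemma 13 (Layer Approximation).** *Let $X\in\mathbb R^n$ have a log-concave density, and let $k,B\ge1$. There are a set $W$ with $\mathbb P(X\in W)\ge1-\delta$ and at most $(nkB/\epsilon\delta)^{Ck}$ hidden units with the following property. Every $p\in\mathcal P_k$ satisfying $\mathbb P(|p(X)|\le B)\ge3/4$ is within $\epsilon$ on $W$ of a constant plus a linear combination of these units.*

**Proof of Theorem 3.** Let $y_1,\dots,y_M$ be the output sample points, and define on $\mathbb R^M$
$$F_i(v)=\inf_{\phi\in E}\big(D[\phi](y_i)+\|\Delta_1\phi-v\|_\infty\big).$$
For $\phi,\psi\in E$ we have $\|D[\phi]-D[\psi]\|_\infty\le\|\Delta_1\phi-\Delta_1\psi\|_\infty+2\epsilon$. Thus $F_i$ is finite and 1-Lipschitz for $\|\cdot\|_\infty$, and
$$|F_i(\Delta_1\phi)-D[\phi](y_i)|\le2\epsilon\qquad(\phi\in E).$$

If $\Delta_1X$ is constant, a constant network suffices. Otherwise write $\Delta_1X=a+LX'$, with $L$ injective and $X'$ isotropic and log-concave in dimension at most $M$. The variance assumption says that each row of $L$ has length at most one. Therefore $x\mapsto F_i(a+Lx)-F_i(a)$ is 1-Lipschitz in the Euclidean norm.

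Apply Theorem 5 to each of these functions with failure probability $\delta/(8M)$. We obtain polynomials $p_i$ of degree at most $k\le C\epsilon^{-6}\log^{16}(M/\epsilon\delta)$. Each satisfies $|p_i(X')|\le\sqrt{8M}+1$ with probability at least $3/4$.

Lemma 13, with $\delta/2$ in place of $\delta$, provides one hidden layer of the stated size that serves all the $p_i$. This layer does not depend on $D$, and its input $X'$ is an affine function of $\Delta_1X$. Add $F_i(a)$ to the $i$th output. With probability at least $1-\delta$, every output is then within $4\epsilon$ of $D[X](y_i)$. Applying $\Delta_2^*$ adds at most $\epsilon$. $\blacksquare$

**Proof of Corollary 4.** Cover each domain by at most $(3/\epsilon)^d$ open balls of radius $\epsilon$ centered in it. Sampling at the centers and interpolating by a subordinate partition of unity gives the required factorizations. Apply Theorem 3. $\blacksquare$

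## 6 Conclusion

For log-concave inputs, the exponential width required by uniform approximation of Lipschitz operators is caused by a set of small probability. Outside that set, quasi-polynomially many hidden units suffice. The reason is that, after a weak Gaussian observation, a log-concave vector splits into a conditionally strongly log-concave part and a Gaussian part that can be simulated at low degree.

Three questions remain open. The first is whether the factor $\epsilon^{-6}$ in Theorem 5 can be improved to the Gaussian value $\epsilon^{-2}$. The second is whether width polynomial in $M$ suffices at fixed $\epsilon$ and $\delta$. By Proposition 7(b), this cannot follow from a bounded degree version of Theorem 5. The third is whether comparable networks can be found efficiently from examples. Our results establish existence, and the weights may be large.

## Appendix A. Proofs of Technical Lemmas

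### A.1 Proof of Lemma 11

First suppose that $\nu$ has compact support, and let $X\sim\nu$. Let $f\ne0$ be bounded and orthogonal to $\mathcal P_k$ in $L^2(\nu)$. Write $\rho_s=e^{-V_s}$ for the density of $\nu*\gamma_s$, and put
$$\phi_s(y)=\mathbb E[f(X)\mid X+\sqrt s\,\xi=y],\qquad J(s)=\int\phi_s^2\rho_s .$$
Gaussian convolution is injective, so $0<J(s)\le\|f\|_2^2$. For $s>0$, each spatial derivative of $\phi_s$ is bounded, $\nabla V_s$ grows linearly, $\nabla^2V_s$ is bounded, and $\rho_s$ has Gaussian decay. This justifies the integrations by parts below.

The heat equation gives $\partial_s\phi_s=\mathcal A\phi_s$, where $\mathcal A=\frac12\sum_i\partial_i^2-\nabla V_s\cdot\nabla$. It also gives
$$\frac d{ds}\int w_s\rho_s=\int(\partial_s-\mathcal A)w_s\,\rho_s .$$
Taking $w_s=\phi_s^2$ and then $w_s=|\nabla\phi_s|^2$, we obtain
$$J'=-\int|\nabla\phi_s|^2\rho_s,\qquad J''=\int\Big(|\nabla^2\phi_s|^2+2\langle\nabla^2V_s\nabla\phi_s,\nabla\phi_s\rangle\Big)\rho_s .$$
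Let $\mathcal L=\sum_i\partial_i^2-\nabla V_s\cdot\nabla$, so that $J'=\int\phi_s\mathcal L\phi_s\,\rho_s$. Bochner's identity, Cauchy–Schwarz and (F1) yield
$$J''=\int\Big((\mathcal L\phi_s)^2+\langle\nabla^2V_s\nabla\phi_s,\nabla\phi_s\rangle\Big)\rho_s\ge\frac{(J')^2}J-\frac{J'}{s+1/t}.$$
It follows that $\kappa(s)=-(s+1/t)J'(s)/J(s)$ is nonincreasing.

To examine large $s$, put $r=s^{-1/2}$. Then
$$\phi_s(X+\sqrt s\,\xi)=\frac{\int fe^{\psi}d\nu}{\int e^{\psi}d\nu},\qquad\psi(x)=r\langle\xi,x\rangle+r^2\big(\langle X,x\rangle-|x|^2/2\big).$$
The coefficient of $r^i$ in $e^\psi$ belongs to $\mathcal P_i$. By orthogonality, Taylor's theorem and compactness of the support, the ratio has absolute value at most $r^{k+1}e^{b(1+|\xi|)}$ for $r\le1$, where $b$ depends only on $\nu,f,k$. Thus $J(s)=O(s^{-k-1})$.

On the other hand, for each $s_0>0$, monotonicity of $\kappa$ bounds $J(s)$ below by a positive multiple of $(1+ts)^{-\kappa(s_0)}$ for $s\ge s_0$. Hence $\kappa(s_0)\ge k+1$ for every $s_0$. Integrating gives
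$$J(s)\le(1+ts)^{-k-1}\|f\|_2^2 .$$
Now let $f$ be the residual of $\mathsf P_sh$ after projection onto $\mathcal P_k$. Then
$$\|f\|_2^2=\int f\,\mathsf P_sh\,d\nu=\int\phi_sh\,\rho_s\le\sqrt{J(s)},$$
which proves the claim.

For general $\nu$, condition on increasing balls. The corresponding projections have $L^2$ norm at most one, so they remain bounded in the finite dimensional space $\mathcal P_k$. Pass to a convergent subsequence and apply Fatou's lemma. $\blacksquare$

### A.2 Proof of Lemma 13

Let $\rho$ be the upper semicontinuous density of $X$, with maximum at $x_*$. Put
$$L=2n+2\log(1/\delta),\qquad W=\{\rho\ge e^{-L}\rho(x_*)\}.$$
The set $W$ is compact and convex, and
$$\mathbb P(X\notin W)\le e^{-L/2}\int\sqrt{\rho(x)\rho(x_*)}\,dx\le e^{-L/2}\int\rho\Big(\frac{x+x_*}2\Big)dx=2^ne^{-L/2}\le\delta .$$

*Smooth activations.* We follow Mhaskar (1996). On some interval $g^{(k)}$ does not vanish, so there is a point $b$ at which $g,g',\dots,g^{(k)}$ are all nonzero. For a multi-index $\beta$ of order $j\le k$,
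$$\partial_w^\beta\,g(\langle w,x\rangle+b)\big|_{w=0}=g^{(j)}(b)\,x^\beta .$$
Forward differences with step $\tau$ approximate these derivatives uniformly on $W$ as $\tau\to0$. Together they use only the $\binom{n+k}k$ weights $w=\tau\beta$. The polynomials in the statement form a bounded subset of $\mathcal P_k$ by (9) below, so one $\tau$ serves them all.

*A bound on $W$.* For $z\in W$ and $0\le\lambda\le1/(4L)$, log-concavity gives $\rho((1-\lambda)x+\lambda z)\ge e^{-\lambda L}\rho(x)$. The density of $(1-\lambda)X+\lambda z$ is therefore at most $(1-\lambda)^{-n}e^{\lambda L}\rho\le2\rho$. By Fubini's theorem, there is an $x$ such that $|p((1-\lambda)x+\lambda z)|\le B$ on a set of $\lambda$ of measure at least $1/(8L)$. The Remez inequality says that a polynomial of degree $k$ bounded by $B$ on a subset of $[0,1]$ of measure $\theta$ is bounded by $(4/\theta)^kB$ on $[0,1]$. Hence
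$$\sup_W|p|\le(32L)^kB.\tag{9}$$

*ReLU.* By John's theorem, choose affine coordinates in which $[-1,1]^n\subset W\subset[-n^2,n^2]^n$. Markov's inequality for derivatives and (9) bound each coefficient of $p$ by $k^{2k}(32L)^kB$. There are at most $(n+1)^k$ monomials, and each satisfies
$$x_{i_1}\cdots x_{i_j}=\frac1{2^jj!}\sum_{\sigma\in\{\pm1\}^j}\sigma_1\cdots\sigma_j\,(\sigma_1x_{i_1}+\dots+\sigma_jx_{i_j})^j .$$
Replace each power by its piecewise linear interpolant on $[-kn^2,kn^2]$, with mesh $(nkB/\epsilon\delta)^{-Ck}$. The total error on $W$ is at most $\epsilon$. Each knot costs one ReLU, and the units do not depend on $p$. $\blacksquare$

### A.3 Proof of Proposition 7

*(a)* For $b:\{\pm1\}^m\to\{\pm1\}$, the function
$$F_b(x)=b(\operatorname{sign}x_1,\dots,\operatorname{sign}x_m)\min_{i\le m}|x_i|$$
is 1-Lipschitz for $\|\cdot\|_\infty$. Suppose that every $F_b$ has an approximating network with $N$ hidden units. Conditioned on $\min_{i\le m}|X_i|>\epsilon$, the network has the wrong sign with probability at most $1/4$. This holds for both input distributions in the statement.

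Average over uniformly random $b$. We can then fix the magnitudes of the first $m$ coordinates and the values of the others so that the average error on the resulting $2^m$ points is at most $1/4$. At least a quarter of all $b$ are within relative Hamming distance $1/3$ of a network's sign pattern. By Hoeffding's inequality, one pattern accounts for at most a fraction $e^{-2^m/18}$ of them. There are therefore at least $\frac14e^{2^m/18}$ patterns.

Sauer's lemma now forces VC dimension at least $c2^m$. Two layer ReLU networks with $m$ inputs and $N$ hidden units have VC dimension at most $CmN\log(2mN)$ (Bartlett et al., 2019). Hence $N\ge2^{m/2}$ for $m\ge C$.

*(b)* Let $k=\max\{1,\deg p\}$. Under a log-concave law, every $q\in\mathcal P_k$ satisfies $\|q\|_4\le(Ck)^k\operatorname{median}|q|$ (Carbery and Wright, 2001). The median of $|p-\log n|$ is bounded by an absolute constant, so $\operatorname{Var}p\le(Ck)^{2k}$.

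Let $p_i=p-\mathbb E_ip$, where $\mathbb E_i$ averages over coordinate $i$. Expansion in product orthogonal polynomials gives $\sum_i\|p_i\|_2^2\le k\operatorname{Var}p$.

Obtain $X'$ from $X$ by replacing each coordinate above $\log n$ with $\log n$ plus a fresh exponential variable. Then $X'$ has the law of $X$. With probability at least $e^{-2}$, exactly one coordinate is replaced and the maximum changes by more than one. So with probability at least $e^{-2}-1/10>0$, exactly one coordinate $i$ is replaced and
$$|p_i(X)-p_i(X')|=|p(X)-p(X')|\ge9/10 .$$
Consequently
$$c\le\sum_i\mathbb E\big[\mathbf 1\{X_i>\log n\}\,p_i(X)^2\big]\le n^{-1/2}\sum_i\|p_i\|_4^2\le n^{-1/2}(Ck)^{5k}.$$
This implies $k\ge c\log n/\log\log n$. $\blacksquare$
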